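\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\exu}{\mathrm{ex}^{\uparrow}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Fixed-Distribution Lower Bounds for Confidence Regions in Conditional Moment Inequality Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the accuracy of confidence regions for conditional moment inequalities at a fixed distribution, rather than in the worst case over a class. Suppose that, near one boundary point of the identified set, the nearly binding moments are nondegenerate, have three bounded derivatives in the parameter, and have gradient directions spread over $k$ dimensions. No smoothness or shape condition in the covariate is imposed. Then any region that keeps coverage $1-\alpha$ under small bounded perturbations overshoots the identified set by a constant times $(\log n/n)^{2/(k+4)}$, with limiting probability at least $1-\alpha$. With only two derivatives, the logarithm can disappear. For interval regression with bounded data, $d$ regressors with a bounded density, variance bounded below and an identified set with interior points, we have $k=d$, and we give a finite sample bound and an explicit constant for the upper boundary. The constant is exact if the inequality binds only at interior points near which the conditional mean is $C^2$ and the density and variance are continuous and positive. At such distributions the multiscale region of Armstrong and Chan attains the rate along that boundary. With one regressor and the minimal window of their application, it is within a factor of two of the bound.
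\end{abstract}

\section{Introduction}

This paper asks how closely a confidence region can fit the identified set of a model defined by $E(m(W_i,\theta)|X_i)\ge 0$. Armstrong and Chan (2016) construct such a region by inverting a variance weighted multiscale test. Its validity requires no smoothness of the conditional mean. With $d$ continuous covariates and smoothness $\gamma\le 2$, the test detects parameters at distance $(\log n/n)^{\gamma/(d+2\gamma)}$ from the identified set. The fastest of these rates is
\[
\ell_n=(\log n/n)^{2/(d+4)} .
\]
Armstrong and Chan attribute the ceiling at $\gamma=2$ to their use of positive kernels. Their Appendix E compares the test with the other available procedures and raises the question of optimality among all procedures. We study the version of this question that concerns the size of the confidence region.

A minimax bound would show only that each procedure is slow somewhere in a smoothness class. It would leave room for large gains at favorable distributions, and there is some reason to expect such gains. When an inequality binds on a set of positive probability, for example, the tests of Andrews and Shi (2013) have power at distance $n^{-1/2}$.

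We show that, for the region as a whole, favorable distributions of this kind do not exist in a wide class of set identified models. Consider interval regression with bounded data, regressors with a bounded density and conditional variance bounded below. At \emph{every} such distribution whose identified set has an interior point, every region with locally uniform coverage overshoots the identified set by a constant times $\ell_n$. This holds even if the region was designed for that one distribution. The conditional means may be linear, analytic or merely measurable.

The general result, Theorem \ref{general_thm}, covers nonlinear models with several nondegenerate moments. The role of $d$ is taken by an exponent $k$ that measures how the direction of the gradient in $\theta$ varies with the covariate. The theorem uses three derivatives in $\theta$, and Example \ref{two_ex} shows that it is false with two.

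For interval regression under the conditions just listed we obtain more. Theorem \ref{finite_thm} is a finite sample bound, which rules out $n^{-1/2}$ accuracy as soon as the identified set contains a ball whose radius is large compared with $n^{-1/2}$. Theorem \ref{constant_thm} gives an explicit constant in terms of the curvature of the identified set. At smooth distributions with interior contact, Theorem \ref{attain_thm} shows that this constant is exact, and Theorem \ref{ac_thm} bounds how far the multiscale region is from it.

The main obstacle is the logarithm. It arises when there are polynomially many separate places at which the conditional mean could be raised without detection. For a smooth, strictly convex conditional mean these places can be listed. In general they cannot: many boundary points may bind at the same covariate values, and the sets on which the inequalities nearly bind may have any shape. We therefore draw a boundary point at random and prove that two independent draws have small expected overlap. In the general model this follows from a sublevel set estimate. In interval regression it follows from a sharp $L^2$ inequality for the gap in Young's inequality (Lemma \ref{operator_lemma}).

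\subsection{Related Literature}

Armstrong (2014) derives Hausdorff rates, including $\ell_n$, for regions based on a closely related statistic. Armstrong (2015, 2018) gives rates for other particular statistics. D\"umbgen and Spokoiny (2001) and Chetverikov (2018) prove minimax lower bounds for testing, with distance measured on the conditional mean, and Menzel (2014) studies rates for estimating the identified set. These lower bounds concern either particular procedures or worst cases over smoothness classes.

The closest result that we know is Theorem 4.2 of D\"umbgen (2003). In the univariate white noise model, it bounds the width of any confidence band for convex functions at each fixed $C^2$ convex function, with a constant determined by the largest second derivative. Datta, Mukherjee and Sen (2024) extend it to smooth functions of several variables. For one regressor, a smooth convex conditional mean, and constant density and variance, the constant in Theorem \ref{constant_thm} reduces to D\"umbgen's constant for the upper band, and our perturbation reduces to his. We claim no novelty for that calculation. The contribution here is to remove smoothness, convexity and curvature conditions in the covariate, to cover nonlinear models, and to give a finite sample bound whose constants do not depend on the conditional mean. The general principle that uniform coverage limits accuracy at individual functions appears in Low (1997) and Genovese and Wasserman (2008).

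From a technical standpoint, we use the second moment method and its truncated form (see Ingster and Suslina, 2003). Sublevel sets of duality gaps also arise in regularized optimal transport, where Carlier, Pegon and Tamanini (2023) and Malamut and Sylvestre (2023) control them by Minty's change of variables. We need an operator norm bound, which we prove by analytic interpolation in the manner of Stein (1956). We are not aware of an earlier statement of that bound.

\subsection{Notation and Plan for Paper}

We write $|\cdot|$ for the Euclidean norm of a vector and the Lebesgue measure of a set, $\|\cdot\|_2$ for the Lebesgue $L^2$ norm, and $t_+=\max(t,0)$. The letter $C$ denotes finite constants that may change from line to line. All functions and regions are taken to be jointly measurable, and probability measures are completed.

Section \ref{setup_sec} gives the general lower bound. Section \ref{interval_sec} treats interval regression, and Section \ref{ac_sec} applies the results to the multiscale region. Section \ref{conclusion_sec} concludes. Proofs are in the appendices.

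\section{Setup and General Lower Bound}\label{setup_sec}

The data $(X_i,W_i)$, $i=1,\dots,n$, are iid with law $P$, and $W_i$ may include $X_i$. The moment function $m$ has components $m_1,\dots,m_{d_Y}$, and $\bar m(\theta,x)$ is a version of $E_P(m(W,\theta)|X=x)$. We write $\theta=(a,\beta)\in\Theta\subseteq\R\times\R^{d_\beta}$. The identified set and the \emph{excess} of a region $\cC$ are
\[
\Theta_0(P)=\{\theta\in\Theta:\bar m(\theta,X)\ge0\text{ a.s.}\},\qquad
\ex(\cC)=\sup_{\theta\in\cC}\operatorname{dist}(\theta,\Theta_0(P)).
\]
The excess is a lower bound for the Hausdorff distance between $\cC$ and $\Theta_0(P)$.

Let $\cN_\varepsilon(P)$ be the set of laws $Q\ll P$ that have the same $X$ marginal as $P$ and satisfy $|dQ/dP-1|\le\varepsilon$. Fix $\alpha\in(0,1)$. We call a sequence of regions $\cC_n$ \emph{honest at $P$} if, for some $\varepsilon>0$,
\begin{equation}\label{honest_eq}
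\liminf_n\ \inf_{Q\in\cN_\varepsilon(P)}\ \inf_{\theta\in\Theta_0(Q)}Q^n(\theta\in\cC_n)\ge1-\alpha .
\end{equation}
Only points need to be covered, as in Imbens and Manski (2004), so our lower bounds also apply to regions that cover the whole identified set. The region may depend on $P$.

\begin{assumption}\label{general_assump}
There are an open ball $U\subseteq\Theta$ centered at a boundary point $\theta_0=(a_0,\beta_0)$ of $\Theta_0(P)$, sets $\cX_1,\dots,\cX_{d_Y}$, and constants $M\ge1$ and $k>0$ such that the following hold for all $\theta\in U$ and all $j$.
\begin{itemize}
\item[a.)] For $x\notin\cX_j$, $\bar m_j(\theta,x)\ge1/M$. For $x\in\cX_j$, the function $\bar m_j(\cdot,x)$ is $C^3$ on $U$, its partial derivatives of orders one to three are bounded by $M$, and $\partial_a\bar m_j(\theta,x)\le-1/M$.
\item[b.)] With $v_j=\nabla_\beta\bar m_j/\partial_a\bar m_j$,
\[
P\big(X\in\cX_j,\ |v_j(\theta,X)-v|\le\rho\big)\le M\rho^k\quad\text{for all }v\in\R^{d_\beta},\ \rho>0 .
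\]
\item[c.)] $E_P(|m_j(W,\theta)|\,|X)\le M$. There is a function $s_\theta(X,W)$, not depending on $j$, with $|s_\theta|\le M$, $E_P(s_\theta|X)=0$, and $E_P(s_\theta m_j(W,\theta)|X)\ge1$ on $\{\bar m_j(\theta,X)<1/M\}$.
\end{itemize}
\end{assumption}

Part (a) restricts only the dependence on $\theta$. Part (b) says that different covariate values constrain $\theta$ in different directions. It excludes covariates with finite support, as it must. Part (c) says that the nearly binding moments are noisy. It holds, after enlarging $M$, if conditional third moments are bounded and the conditional covariance matrix $\Sigma$ of the nearly binding moments has eigenvalues bounded away from zero. Indeed, one can take $s_\theta=2\cdot\mathbf 1'\Sigma^{-1}(\tilde m-E_P(\tilde m|X))$, where $\tilde m$ is the vector of these moments truncated at a large constant.

Suppose, for instance, that $X$ is bounded with a bounded density on $\R^d$, and that all moments but the first are slack by a fixed margin near $\theta_0$. In interval regression, $m_1=W^H-a-\beta'X$, so $v_1=X$ and $k=d$. The median regression studied by Armstrong and Chan has $m_1=1\{a+\beta'X\le W^H\}-1/2$, and again $v_1=X$ and $k=d$. There part (a) holds if, uniformly in $x$, the conditional density of $W^H$ is bounded away from zero and bounded in $C^2$ near $a_0+\beta_0'x$. In interval regression on endogenous regressors $Z$ with instruments $X$, we have $v_1=E(Z|X)$, so that $k$ is determined by the first stage.

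\begin{theorem}\label{general_thm}
Under Assumption \ref{general_assump} there is a $c>0$, depending only on the model and $P$, such that every sequence of regions that is honest at $P$ satisfies
\[
\liminf_n P^n\Big(\ex(\cC_n)\ge c\,(\log n/n)^{2/(k+4)}\Big)\ge1-\alpha .
\]
\end{theorem}

The theorem concerns the farthest point of the region. It does not rule out faster rates for power in a single direction or for a projection of the region. Nor does it apply to procedures whose coverage rests on higher order smoothness in $x$, such as the higher order kernel and series methods of Chernozhukov, Lee and Rosen (2013), since these need not satisfy (\ref{honest_eq}).

The following example shows that two derivatives in $\theta$ are not enough.

\begin{example}\label{two_ex}
Let $X$ be uniform on $(0,1)^2$, let $Y$ be an independent random sign, let $\Theta=\R^2$, and set
\[
m=Y-a+X_1^8\big\{1+\cos(\beta X_1^{-4}+2\pi X_2)\big\}.
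\]
Then $\Theta_0(P)=\{a\le0\}$, and the first two derivatives of $\bar m$ in $\theta$ are bounded. Given $X_1$, the variable $v_1/X_1^4$ has the arcsine law. The probability in part (b) is therefore at most $E\min(1,C\sqrt\rho/X_1^2)\le C\rho^{1/4}$. Part (c) holds with $s_\theta=Y$. So Assumption \ref{general_assump} holds with $k=1/4$, apart from the bound on third derivatives.

Put $t=n^{-1/17}$ and
\[
\cC_n=\Big\{\theta:\ a\le \frac1{nt}\sum_{i=1}^nY_i1\{X_{i,1}\le t\}+2t^8+(\alpha nt)^{-1/2}\Big\}.
\]
If $\theta\in\Theta_0(Q)$, then $a\le E_Q(Y|X_1\le t)+2t^8$, so $\cC_n$ is honest by Chebyshev's inequality. Its excess is $O_P(n^{-8/17})=O_P(n^{-2/(k+4)})$, with no logarithm.
\end{example}

\section{Interval Regression}\label{interval_sec}

From now on $X\in\R^d$, $\Theta=\R^{1+d}$ and
\[
m=(W^H-a-\beta'X,\ \ a+\beta'X-W^L).
\]
Let $u(x)=E_P(W^H|X=x)$ and $\sigma^2(x)=\operatorname{var}_P(W^H|X=x)$. The identified set is $\{\underline a(\beta)\le a\le\bar a(\beta)\}$, where
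\[
\bar a(\beta)=\essinf\,\{u(X)-\beta'X\},\qquad
\underline a(\beta)=\esssup\,\{E_P(W^L|X)-\beta'X\}.
\]

\begin{assumption}\label{interval_assump}
For some $M\ge1$:
\begin{itemize}
\item[a.)] $|X|,|W^L|,|W^H|\le M$, $X$ has a density $f\le M$, and $\sigma^2\ge1/M$.
\item[b.)] $\Theta_0(P)$ has an interior point.
\end{itemize}
\end{assumption}

The set of slopes $B=\{\beta:\underline a(\beta)<\bar a(\beta)\}$ is then nonempty, open, convex and bounded. We measure a region by how far it rises above the upper boundary:
\[
\exu(\cC)=\sup\{a-\bar a(\beta):(a,\beta)\in\cC,\ \beta\in B\}.
\]
Since $\bar a$ is $M$-Lipschitz, $\ex(\cC)\ge\exu(\cC)/\sqrt{1+M^2}$. The lower boundary can be treated by replacing $(W^L,W^H,\theta)$ with $(-W^H,-W^L,-\theta)$.

\subsection{A Finite Sample Bound}

\begin{theorem}\label{finite_thm}
There are constants $c,C>0$, depending only on $d$ and $M$, with the following property. Suppose that Assumption \ref{interval_assump} holds, that $\Theta_0(P)$ contains a ball of radius $\Delta$, and that $N=\sqrt n\,\Delta\ge2$. Let
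\[
r=c\,n^{-1/2}N^{d/(d+4)}(\log N)^{2/(d+4)} .
\]
If $Q^n(\theta\in\cC_n)\ge1-\alpha$ for all $Q\in\cN_{2M^2r}(P)$ and $\theta\in\Theta_0(Q)$, then
\[
P^n\big(\exu(\cC_n)\ge r\big)\ge1-\alpha-CN^{-1/8}.
\]
\end{theorem}

For fixed $\Delta$, $r$ is of order $\ell_n$. For $\Delta$ of order $n^{-1/2}$, it is of order $n^{-1/2}$. Because the constants are uniform, the theorem applies to drifting sequences of distributions with a common $M$. Along such a sequence, a uniformly valid region cannot have excess $O_P(n^{-1/2})$ if $\sqrt n\,\Delta_n\to\infty$.

\subsection{The Asymptotic Constant}

The function $\bar a$ is concave however rough $u$ may be. By Alexandrov's theorem,
\[
x_\beta=-\nabla\bar a(\beta)\qquad\text{and}\qquad H(\beta)=-\nabla^2\bar a(\beta)
\]
exist for almost every $\beta$. Let $w=f/\sigma^2$, with $w=0$ where $f=0$, and define
\[
J(\beta)=w(x_\beta)\sqrt{\det H(\beta)},\qquad J_*=\essinf_{\beta\in B}J(\beta).
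\]
By (\ref{cov_eq}) below, $J_*$ does not depend on the version of $w$. Finally, let
\[
\kappa=\int_{\R^d}\Big(1-\frac{|z|^2}2\Big)_+^2dz=\frac{2(2\pi)^{d/2}}{\Gamma(3+d/2)},\qquad
c^*(P)=\Big(\frac{2d}{(d+4)\kappa J_*}\Big)^{2/(d+4)},
\]
with $c^*(P)=\infty$ if $J_*=0$.

\begin{theorem}\label{constant_thm}
Suppose that Assumption \ref{interval_assump} holds. For every $c<c^*(P)$ and every sequence of regions that is honest at $P$,
\[
\liminf_nP^n\big(\exu(\cC_n)\ge c\,\ell_n\big)\ge1-\alpha .
\]
Moreover,
\begin{equation}\label{universal_eq}
c^*(P)\ge\bigg(\frac{2d\,|B|^{1/2}}{(d+4)\,\kappa\,\|f/\sigma^2\|_2}\bigg)^{2/(d+4)} .
\end{equation}
\end{theorem}

The conditional means enter (\ref{universal_eq}) only through the volume of the set of identified slopes. If $\det H=0$ on a subset of $B$ of positive measure, then $c^*(P)=\infty$ and every honest region is strictly slower than $\ell_n$. This happens when $u$ is affine, because the graph of $\bar a$ is then a cone. Thus the case in which the inequality can bind at every $x$ is an unfavorable one for the region as a whole.

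We next give conditions under which $c^*(P)$ is exact.

\begin{assumption}\label{smooth_assump}
The function $u$ is continuous on the support $\cX$ of $X$. There is an open subset $O$ of $\R^d$, contained in $\cX$, on which $u$ is $C^2$ and $f$ and $\sigma^2$ are continuous and positive. For every $\beta$ in the closure $\bar B$, all minimizers of $u(x)-\beta'x$ over $\cX$ lie in $O$.
\end{assumption}

The minimizers need not be unique, and the Hessian of $u$ may be singular at them.

\begin{theorem}\label{attain_thm}
Under Assumptions \ref{interval_assump} and \ref{smooth_assump}, $c^*(P)<\infty$. For every $c>c^*(P)$ there are regions $\cC_n$, depending on $P$, such that $P^n(\exu(\cC_n)\le c\,\ell_n)\to1$ and $Q^n(\Theta_0(Q)\subseteq\cC_n)\ge1-\alpha$ for every $n$ and every $Q$ under which $|X|,|W^L|,|W^H|\le M$.
\end{theorem}

These regions are tuned to $P$. They serve to show that the lower bound cannot be raised, and we do not propose them for use.

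The constant in (\ref{universal_eq}) is also the best possible. Let $X$ be uniform on the unit ball, let $u(x)=t+|x|^2/2$ with $0<t<1/2$, and let $W^H=Y+u(X)$ and $W^L=Y-u(X)$ for an independent random sign $Y$. Both assumptions hold, $B=\{|\beta|^2<2t\}$, and $H$ is the identity on $B$. Hence $J_*|B|^{1/2}/\|w\|_2=(2t)^{d/4}$, which tends to one as $t\uparrow1/2$.

\section{Efficiency of the Multiscale Region}\label{ac_sec}

The region of Armstrong and Chan is $\cC_n^{AC}=\{\theta:S_n(\theta)\le\hat q_{1-\alpha}\}$, where
\[
S_n(\theta)=\max_j\ \sup_R\ \frac{\big[-n^{-1}\sum_im_j(W_i,\theta)1_R(X_i)\big]_+}{\hat\sigma_j(R,\theta)} .
\]
Here $R$ ranges over axis-parallel boxes that lie in the convex hull of the $X_i$ and have all sides at least $t_n$, and $\hat\sigma_j^2(R,\theta)$ is the sample variance of $m_j(W_i,\theta)1_R(X_i)$. The only property of their critical value that we use is $n\hat q_{1-\alpha}^2/(2\log t_n^{-d})\to1$ in probability, which follows from its formula.

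Let $\cK$ be the closure of the set of points $x_\beta$ for which $\beta\in B$, $H(\beta)$ exists and $J(\beta)\ge J_*$. Lemma \ref{contact_lemma} shows that $J_*=\min_\cK w/(\det\nabla^2u)^{1/2}$ under Assumption \ref{smooth_assump}. The analogues of $J_*$ and $\kappa$ for boxes are
\[
J_\square=\min_{y\in\cK}\frac{w(y)}{\big(\prod_j\partial_j^2u(y)\big)^{1/2}},\qquad
\kappa_\square=\Big(\frac{24}{d+4}\Big)^{d/2}\Big(\frac4{d+4}\Big)^2 .
\]

\begin{theorem}\label{ac_thm}
Suppose that Assumptions \ref{interval_assump} and \ref{smooth_assump} hold, and that $n^\delta t_n$ converges in probability to a positive constant, where $1/(d+4)<\delta<1/d$. Let
\[
c^{AC}(P)=c^*(P)\bigg\{\Big(1+\sqrt{(d+4)\delta}\Big)^2\frac{\kappa J_*}{\kappa_\square J_\square}\bigg\}^{2/(d+4)} .
\]
Then $c^{AC}(P)<\infty$, and $P^n(\exu(\cC_n^{AC})\le c\,\ell_n)\to1$ for every $c>c^{AC}(P)$. If the two assumptions also hold for $(-W^H,-W^L)$ in place of $(W^L,W^H)$, then $\ex(\cC_n^{AC})=O_P(\ell_n)$.
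\end{theorem}

At each of these distributions, then, an honest procedure can improve on the multiscale region by at most a constant factor. For $d=1$ we have $J_\square=J_*$ and $\kappa/\kappa_\square=(5/3)\sqrt{5/12}$, so the factor does not depend on $P$. The empirical application of Armstrong and Chan uses $\delta=1/3$. For that choice the term in braces is $5.646\ldots$, which is below $2^{5/2}=5.656\ldots$, and so
\[
c^{AC}(P)<2\,c^*(P).
\]

Theorem A.1 of Armstrong and Chan gives uniform coverage over classes with equicontinuous conditional variances, and $\cN_\varepsilon(P)$ need not be such a class. However, the proof of Theorem \ref{constant_thm} uses coverage only at the laws $Q_\beta$ defined by (\ref{tilt_eq}), with $\beta\in B$ and $r$ small. Suppose that $P$ satisfies their Assumption 2.1 and that the conditional moments of $(W^L,W^H)$ up to order three are continuous on $\cX$. The first two conditional moments under the $Q_\beta$ are then equicontinuous, and they converge uniformly to those under $P$ as $r\to0$. So these laws form a class covered by their theorem. For such $P$, the lower bound applies to every procedure that has the same coverage guarantee as theirs.

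\section{Conclusion}\label{conclusion_sec}

In interval regression under Assumption \ref{interval_assump}, the rate that the multiscale region attains with two derivatives is a lower bound at each individual distribution, logarithm included. Any honest procedure is subject to it, whatever kernels it uses. The same bound holds for nonlinear models under Assumption \ref{general_assump}, with $k$ in place of $d$. In these models, a faster rate for the whole region requires giving up coverage at some small perturbations of the true distribution.

\appendix

\section{Preliminary Results}

We use two facts about a finite convex function $\psi$ on an open convex set. The first is Alexandrov's theorem (Villani, 2009, Theorem 14.25). For almost every $\beta$, $\psi$ is differentiable at $\beta$ and there is a positive semidefinite matrix $\nabla^2\psi(\beta)$ such that, as $b\to0$,
\begin{align*}
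\psi(\beta+b)&=\psi(\beta)+\nabla\psi(\beta)'b+\tfrac12b'\nabla^2\psi(\beta)b+o(|b|^2),\\
\nabla\psi(\beta+b)&=\nabla\psi(\beta)+\nabla^2\psi(\beta)b+o(|b|),
\end{align*}
the second expansion holding along points of differentiability. The second fact is that $\nabla\psi$ maps the measure $\det\nabla^2\psi(\beta)\,d\beta$ to Lebesgue measure restricted to a subset (McCann, 1997, Section 4). Thus, for Borel $F\ge0$,
\begin{equation}\label{cov_eq}
\int F(\nabla\psi(\beta))\det\nabla^2\psi(\beta)\,d\beta\le\int F(x)\,dx .
\end{equation}

\begin{lemma}\label{mixture_lemma}
Let $dQ_\beta=(1+h_\beta)\,dP$, where $E_Ph_\beta=0$, $|h_\beta|\le\eta\le1/2$ and $nE_Ph_\beta^2\le L$. For a probability measure $\pi$ on the index $\beta$, let
\[
V=n\iint|E_Ph_\beta h_{\tilde\beta}|\,d\pi(\beta)\,d\pi(\tilde\beta),
\]
and let $\TV$ be the total variation distance between $P^n$ and $\int Q_\beta^n\,d\pi$. Then
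\begin{itemize}
\item[a.)] $\TV^2\le Ve^L$;
\item[b.)] $\TV^2\le2Ve^{(1/2+\eta)L+t}+2L/t^2$ for every $t>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Lambda_\beta=dQ_\beta^n/dP^n$ and $v=n|E_Ph_\beta h_{\tilde\beta}|\le L$. We have $E_P\Lambda_\beta\Lambda_{\tilde\beta}=(1+E_Ph_\beta h_{\tilde\beta})^n\le e^v$ and $\TV=E_P(1-\int\Lambda_\beta\,d\pi)_+$. Part (a) follows from the Cauchy--Schwarz inequality and $e^v-1\le ve^L$.

For $|h|\le\eta$ we have $(1+h)\log(1+h)\le h+(1/2+\eta)h^2$ and $(1+h)\log^2(1+h)\le h^2$. Under $Q_\beta^n$, therefore, $\log\Lambda_\beta$ has mean at most $(1/2+\eta)L$ and variance at most $L$. Let $K=2e^{(1/2+\eta)L+t}$ and $\Lambda_\beta^*=\Lambda_\beta1\{\Lambda_\beta\le K\}$. Chebyshev's inequality gives $E_P\Lambda_\beta^*=Q_\beta^n(\Lambda_\beta\le K)\ge1-L/t^2$. Also
\[
E_P\Lambda_\beta^*\Lambda_{\tilde\beta}^*\le\min(K,e^v)\le1+Kv,
\]
as one sees by treating $v\le1$ and $v>1$ separately. Hence $\TV^2\le E_P(1-\int\Lambda_\beta^*\,d\pi)^2\le KV+2L/t^2$.
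\end{proof}

We use the lemma as follows. Suppose that $Q_\beta^n(\theta_\beta\in\cC_n)\ge1-\alpha_n$ for all $\beta$ in a set $G$, and let $\pi$ be uniform on $G$. The event that $\cC_n$ contains some $\theta_\beta$ has probability at least $1-\alpha_n$ under the mixture. So
\begin{equation}\label{transfer_eq}
P^n(\theta_\beta\in\cC_n\text{ for some }\beta\in G)\ge1-\alpha_n-\TV .
\end{equation}

\begin{lemma}\label{sublevel_lemma}
Let $\phi$ be $C^3$ on a closed cube $A\subset\R^{d_\beta}$. For $r>0$ and $0<\rho\le1$,
\[
\big|\{\beta\in A:|\phi(\beta)|\le r,\ |\nabla\phi(\beta)|\ge\rho\}\big|\le Cr\rho^{-3/2},
\]
where $C$ depends only on $A$ and a bound on the third derivatives of $\phi$.
\end{lemma}

\begin{proof}
At each point of the set, some partial derivative has absolute value at least $\rho_1=\rho/\sqrt{d_\beta}$. It suffices to treat $\partial_1\phi$ with the other coordinates held fixed. Cut the range of $\beta_1$ into at most $C\rho^{-1/2}$ intervals, on each of which $\partial_1\phi$ is within $\rho_1/4$ of an affine function $g$. In one such interval, $\{|\partial_1\phi|\ge\rho_1\}$ is contained in $\{|g|\ge3\rho_1/4\}$, which is a union of at most two subintervals. On each subinterval $\partial_1\phi$ has constant sign and absolute value at least $\rho_1/2$. So $|\phi|\le r$ on a part of it of length at most $4r/\rho_1$.
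\end{proof}

\section{Proof of Theorem \ref{general_thm}}

Throughout, $r>0$ is small, and constants do not depend on $r$ or $n$.

\subsection{The Boundary as a Graph}

Let $\mu(\theta)=\min_j\essinf_{x\in\cX_j}\bar m_j(\theta,x)$, where essential infima refer to the law of $X$. Within $U$, the identified set is $\{\mu\ge0\}$. The function $\mu$ is Lipschitz and $\theta_0$ is a boundary point, so $\mu(\theta_0)=0$. After discarding a null set, $\bar m_j(\theta_0,x)\ge0$ for all $x$ and $j$.

Choose $\tau>0$ and a closed cube $A$ centered at $\beta_0$ such that $[a_0-\tau,a_0+3\tau]\times A\subset U$ and, on this set,
\[
|\bar m_j(a,\beta,x)-\bar m_j(a,\beta_0,x)|\le\tau/(2M)\qquad\text{for }x\in\cX_j .
\]
Let $\cX_j^0=\{x\in\cX_j:\bar m_j(a_0+2\tau,\beta_0,x)\le0\}$, and let $\beta\in A$. If $x\notin\cX_j^0$, then $\bar m_j(a,\beta,x)\ge0$ for $a\le a_0+3\tau/2$. If $x\in\cX_j^0$, then $\bar m_j(\cdot,\beta,x)$ is positive at $a_0-\tau$ and negative at $a_0+3\tau$, so it has a unique root $a_j(x,\beta)$. By the implicit function theorem, $a_j(x,\cdot)$ has three uniformly bounded continuous derivatives, and
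\[
\nabla a_j(x,\beta)=-v_j\big((a_j(x,\beta),\beta),x\big).
\]

Put $\bar a(\beta)=\min_j\essinf_{x\in\cX_j^0}a_j(x,\beta)$. Since $\mu(a_0+\tau,\beta)<0$, we have $|\bar a(\beta)-a_0|\le\tau$. A point $(a,\beta)\in U$ with $\beta\in A$ lies in $\Theta_0(P)$ exactly when $a\le\bar a(\beta)$. The function $\bar a$ is Lipschitz. After discarding a null set of $x$ for each $\beta$ in a countable dense set, $\bar a$ is the pointwise infimum of the functions $a_j(x,\cdot)$. Hence $\bar a(\beta)-C|\beta|^2$ is concave for some $C$.

By Alexandrov's theorem there are a compact set $G$ of positive measure in the interior of $A$ and a constant $K$ such that
\begin{equation}\label{alex_eq}
\bar a(\beta+b)\ge\bar a(\beta)+\nabla\bar a(\beta)'b-K|b|^2\qquad\text{for }\beta\in G,\ |b|\le1/K .
\end{equation}
For $\beta\in G$ let $\theta_\beta=(\bar a(\beta)+r,\beta)$. Since $\bar a$ is Lipschitz, $\operatorname{dist}(\theta_\beta,\Theta_0(P))\ge r/C$. The inequalities at $\theta_\beta$ fail only on
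\[
\cS(\beta)=\bigcup_j\cS_j(\beta),\qquad \cS_j(\beta)=\{x\in\cX_j^0:a_j(x,\beta)<\bar a(\beta)+r\},
\]
and $\bar m_j(\theta_\beta,x)\ge-Mr$ for all $x$ and $j$.

\subsection{Size of the Violation Sets}

For $x\in\cS_j(\beta)$, the gradient $\nabla a_j(x,\beta)$ is within $Cr$ of $-v_j(\theta_\beta,x)$. Part (b) of the assumption gives
\begin{equation}\label{spread_eq}
P\big(X\in\cS_j(\beta),\ |\nabla a_j(X,\beta)-v|\le\rho\big)\le C\rho^k\qquad\text{for all $v$ and }\rho\ge r .
\end{equation}
For $\beta\in G$, $x\in\cS_j(\beta)$ and $|b|=\sqrt r$, Taylor's theorem and (\ref{alex_eq}) give
\[
0\le a_j(x,\beta+b)-\bar a(\beta+b)\le\{\nabla a_j(x,\beta)-\nabla\bar a(\beta)\}'b+Cr .
\]
The direction of $b$ is arbitrary, so $|\nabla a_j(x,\beta)-\nabla\bar a(\beta)|\le C\sqrt r$. By (\ref{spread_eq}),
\begin{equation}\label{mass_eq}
P(X\in\cS_j(\beta))\le Cr^{k/2}\qquad\text{for }\beta\in G .
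\end{equation}

\subsection{Overlap of the Violation Sets}

Fix $j$ and let $\rho=r^{3/5}$. For $x,\tilde x\in\cX_j^0$ define
\[
\nu(x,\tilde x)=\big|\{\beta\in G:x,\tilde x\in\cS_j(\beta)\}\big|,\qquad \phi=a_j(x,\cdot)-a_j(\tilde x,\cdot),
\]
and set $\nu=0$ for other pairs. Write $\nu=\nu_1+\nu_2$, where $\nu_1$ measures the values of $\beta$ with $|\nabla\phi(\beta)|\ge\rho$ and $\nu_2$ measures the rest. If $x,\tilde x\in\cS_j(\beta)$, then $|\phi(\beta)|\le r$. The function $\phi$ has bounded third derivatives, although $\bar a$ need not. Lemma \ref{sublevel_lemma} therefore gives $\nu_1\le Cr^{1/10}$.

Now evaluate these functions at two independent copies of $X$. By Fubini's theorem and (\ref{mass_eq}), $E\nu\le Cr^k$. Using (\ref{mass_eq}) for one copy and (\ref{spread_eq}) for the other, $E\nu_2\le Cr^{k/2}\rho^k=Cr^{11k/10}$. With $\zeta=\min(k,1)/20$, it follows that
\[
\iint_{G^2}P\big(X\in\cS_j(\beta)\cap\cS_j(\tilde\beta)\big)^2d\beta\,d\tilde\beta
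=E\nu^2\le Cr^{1/10}E\nu+|G|\,E\nu_2\le Cr^{k+2\zeta}.
\]
By the Cauchy--Schwarz inequality, the same integral without the square is at most $Cr^{k/2+\zeta}$. That integral equals $E\{\int_G1_{\cS_j(\beta)}(X)\,d\beta\}^2$. We may therefore sum over $j$ by Minkowski's inequality to obtain
\begin{equation}\label{overlap_eq}
\iint_{G^2}P\big(X\in\cS(\beta)\cap\cS(\tilde\beta)\big)\,d\beta\,d\tilde\beta\le Cr^{k/2+\zeta}.
\end{equation}

\subsection{The Perturbations}

For $\beta\in G$ let $h_\beta=Mr\,1_{\cS(\beta)}(X)\,s_{\theta_\beta}(X,W)$ and $dQ_\beta=(1+h_\beta)\,dP$. Then $Q_\beta\in\cN_{M^2r}(P)$. Off $\cS(\beta)$, the conditional moments at $\theta_\beta$ are unchanged and nonnegative. On $\cS(\beta)$, a moment below $1/M$ rises by at least $Mr$, and any other moment falls by at most $M^3r$. Thus $\theta_\beta\in\Theta_0(Q_\beta)$ for small $r$.

By (\ref{mass_eq}) and (\ref{overlap_eq}), Lemma \ref{mixture_lemma} applies with $L=Cnr^{2+k/2}$ and $V\le Cnr^{2+k/2+\zeta}$. Take $r=c_0(\log n/n)^{2/(k+4)}$. Then
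\[
L=Cc_0^{2+k/2}\log n,\qquad V\le n^{-2\zeta/(k+4)+o(1)} .
\]
If $c_0$ is small enough, $Ve^L\to0$. The theorem follows from part (a) of the lemma, (\ref{transfer_eq}) and the bound $\operatorname{dist}(\theta_\beta,\Theta_0(P))\ge r/C$. \qed

\section{Proofs of Theorems \ref{finite_thm} and \ref{constant_thm}}

\subsection{An Inequality for Duality Gaps}

\begin{lemma}\label{operator_lemma}
Let $\varphi,\psi:\R^d\to(-\infty,\infty]$ be measurable, and suppose that
\[
D(x,\beta)=\varphi(x)+\psi(\beta)-x'\beta\ge0\qquad\text{for all }x,\beta .
\]
Then, for $t>0$ and nonnegative $F_1,F_2\in L^2$,
\[
\iint e^{-tD(x,\beta)}F_1(x)F_2(\beta)\,dx\,d\beta\le(2\pi/t)^{d/2}\|F_1\|_2\|F_2\|_2 .
\]
\end{lemma}

\begin{proof}
By monotone convergence, we may assume that $F_1$ and $F_2$ are bounded and vanish outside bounded sets on which $\varphi$ and $\psi$, respectively, are bounded. Then
\[
\Psi(z)=\iint e^{-zD(x,\beta)}F_1(x)F_2(\beta)\,dx\,d\beta
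\]
is entire. Since $D\ge0$, it is bounded on $\{\operatorname{Re}z\ge0\}$. For real $s\ne0$,
\[
\Psi(is)=\iint e^{isx'\beta}\,\{e^{-is\varphi(x)}F_1(x)\}\,\{e^{-is\psi(\beta)}F_2(\beta)\}\,dx\,d\beta .
\]
The factors involving $\varphi$ and $\psi$ have modulus one, so Plancherel's theorem gives $|\Psi(is)|\le(2\pi/|s|)^{d/2}\|F_1\|_2\|F_2\|_2$. The entire function $z^d\Psi(z)^2$ is thus bounded by $(2\pi)^d\|F_1\|_2^2\|F_2\|_2^2$ on the imaginary axis, and it grows at most polynomially in the right half plane. By the Phragm\'en--Lindel\"of principle, the same bound holds at $z=t$.
\end{proof}

The constant is sharp, since for $\varphi=\psi=|\cdot|^2/2$ the kernel is that of a Gaussian convolution with norm $(2\pi/t)^{d/2}$.

We apply the lemma with $\psi=-\bar a$. There is a set of $x$ of probability one on which $u(x)-\beta'x\ge\bar a(\beta)$ for all rational $\beta$, and hence for all $\beta$. Let $\varphi=u$ on this set and $\varphi=\infty$ elsewhere. Taking $t=1/r$ gives
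\begin{equation}\label{gap_eq}
\iint1\{D(x,\beta)<r\}F_1(x)F_2(\beta)\,dx\,d\beta\le e\,(2\pi r)^{d/2}\|F_1\|_2\|F_2\|_2 .
\end{equation}

Let $\theta_\beta=(\bar a(\beta)+r,\beta)$, and for $2M^2r\le1/2$ define
\begin{equation}\label{tilt_eq}
dQ_\beta=(1+h_\beta)\,dP,\qquad h_\beta=\big(r-D(X,\beta)\big)_+\,\frac{W^H-u(X)}{\sigma^2(X)} .
\end{equation}
Then $Q_\beta\in\cN_{2M^2r}(P)$. Under $Q_\beta$, the conditional mean of $W^H$ is $u+(r-D)_+\ge\bar a(\beta)+r+\beta'X$. The conditional mean of $W^L$ moves by at most $2M^3r$. Hence
\begin{equation}\label{slack_eq}
\theta_\beta\in\Theta_0(Q_\beta)\qquad\text{whenever}\qquad\bar a(\beta)-\underline a(\beta)\ge2M^3r .
\end{equation}
We have $E_Ph_\beta h_{\tilde\beta}=\int(r-D(x,\beta))_+(r-D(x,\tilde\beta))_+w(x)\,dx\ge0$. Write $I(\beta,r)=E_Ph_\beta^2$, and note that $w\le M^2$ and $\|w\|_2^2\le M^3$. For any set $G$ of finite measure, (\ref{gap_eq}) and $L^2$ duality give
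\begin{align}
\int_GI(\beta,r)\,d\beta&\le Cr^{2+d/2}|G|^{1/2},\label{info_eq}\\
\iint_{G^2}E_Ph_\beta h_{\tilde\beta}\,d\beta\,d\tilde\beta
&\le M^2r^2\Big\|\int_G1\{D(\cdot,\beta)<r\}\,d\beta\Big\|_2^2\le Cr^{2+d}|G|,\label{cross_eq}
\end{align}
where $C$ depends only on $d$ and $M$.

\subsection{Proof of Theorem \ref{finite_thm}}

All constants in this proof depend only on $d$ and $M$. Since $\bar a-\underline a\le E_P(W^H-W^L)\le2M$, we have $\Delta\le M$. Let $A$ be the ball of radius $\Delta/2$ around the slope of the center of the given ball. Then $\bar a-\underline a\ge\Delta$ on $A$. Put
\[
\epsilon=r/\Delta=c\,(N^{-2}\log N)^{2/(d+4)}\le c .
\]
If $c\le1/(4M^3)$, then $2M^2r\le1/2$ and the condition in (\ref{slack_eq}) holds on $A$.

By (\ref{info_eq}) and Markov's inequality, there is a set $G\subseteq A$ with $|G|\ge|A|/2$ on which $I(\beta,r)\le Cr^2\epsilon^{d/2}$. In Lemma \ref{mixture_lemma} we can thus take
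\[
L=CN^2\epsilon^{2+d/2}=Cc^{2+d/2}\log N,
\]
and we choose $c$ so that $L\le(\log N)/10$. By (\ref{cross_eq}), and since $2d/(d+4)\ge2/5$,
\[
V\le Cnr^{2+d}/|G|\le CN^2\epsilon^{2+d}\le C(\log N)^2N^{-2/5}.
\]
So $\TV^2\le Ve^L\le CN^{-1/4}$, and (\ref{transfer_eq}) completes the proof. \qed

\subsection{Proof of Theorem \ref{constant_thm}}

\begin{lemma}\label{local_lemma}
For almost every $\beta$, $\limsup_{r\to0}r^{-2-d/2}I(\beta,r)\le\kappa J(\beta)$.
\end{lemma}

\begin{proof}
Apply (\ref{cov_eq}) to the indicator of a null set containing all points that are not Lebesgue points of $w$. This shows that, for almost every $\beta$, the matrix $H=H(\beta)$ exists and either $H$ is singular or $x_\beta$ is a Lebesgue point of $w$. Fix such a $\beta$.

From $D(x,\beta+b)\ge0$ we get $D(x,\beta)\ge\bar a(\beta+b)-\bar a(\beta)+b'x$. Put $x=x_\beta+\sqrt r\,z$ and $b=\sqrt r\,v$. Then
\[
D_r(z):=D(x_\beta+\sqrt r\,z,\beta)/r\ge v'z-\tfrac12v'Hv+o(1),
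\]
uniformly over all $z$ and bounded $v$. Taking $v=z/|z|$ shows that $\{D_r<1\}$ stays in a fixed ball for small $r$. Also $\liminf_{r\to0}D_r(z)\ge\sup_v(v'z-v'Hv/2)$ for every $z$. Now
\[
r^{-2-d/2}I(\beta,r)=\int(1-D_r(z))_+^2\,w(x_\beta+\sqrt r\,z)\,dz .
\]
If $H$ is singular, the supremum is infinite for almost every $z$, and the integral tends to zero by bounded convergence. Otherwise the supremum is $z'H^{-1}z/2$, and we may replace $w(x_\beta+\sqrt r\,z)$ by $w(x_\beta)$ with error $o(1)$. The reverse Fatou lemma then gives the bound $w(x_\beta)\int(1-z'H^{-1}z/2)_+^2dz=\kappa J(\beta)$.
\end{proof}

Let $p=d/(d+4)$, let $0<c<c^*(P)$, and put $r=c\,\ell_n$. Then
\[
nr^{2+d/2}=c^{2+d/2}\log n,\qquad r^{d/2}=n^{-p+o(1)} .
\]
By the definition of $c^*(P)$, there is a $\lambda$ with $\kappa J_*c^{2+d/2}<2\lambda<2p$. By Lemma \ref{local_lemma} and countable additivity, there is a fixed set $G\subseteq B$ of positive measure such that, for all large $n$ and all $\beta\in G$, we have $nI(\beta,r)\le2\lambda\log n$ and the condition in (\ref{slack_eq}) holds. By (\ref{cross_eq}), $V\le Cnr^{2+d}=n^{-p+o(1)}$.

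Apply part (b) of Lemma \ref{mixture_lemma} with $L=2\lambda\log n$, $\eta=2M^2r$ and $t=(\log n)^{2/3}$. This gives
\[
\TV^2\le n^{\lambda-p+o(1)}+4\lambda(\log n)^{-1/3}\to0,
\]
and (\ref{transfer_eq}) proves the first claim. For the second, (\ref{cov_eq}) with $F=w^2$ gives
\[
J_*^2|B|\le\int_Bw(x_\beta)^2\det H(\beta)\,d\beta\le\|w\|_2^2,
\]
which is (\ref{universal_eq}). \qed

\section{Proofs of Theorems \ref{attain_thm} and \ref{ac_thm}}

Assumptions \ref{interval_assump} and \ref{smooth_assump} are in force, and $p=d/(d+4)$ as before.

\subsection{Contact Points}

\begin{lemma}\label{contact_lemma}
The set $\cK$ is a compact subset of $O$. Each of its points minimizes $u(x)-\beta'x$ over $\cX$ for some $\beta\in\bar B$, and each $\beta\in\bar B$ has a minimizer in $\cK$. Moreover, $J_*=\min_\cK w/(\det\nabla^2u)^{1/2}$, and $J_*$ and $J_\square$ are positive and finite.
\end{lemma}

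\begin{proof}
By continuity, $\bar a(\beta)=\min_\cX\{u(x)-\beta'x\}$. Where $\bar a$ is differentiable, $x_\beta$ is the unique minimizer. The slopes used to define $\cK$ have full measure in $B$, so they are dense in $\bar B$. Limits of minimizers are minimizers for the limiting slope. This proves the first two sentences.

Minimizers are interior, so $\nabla u(x_\beta)=\beta$ at every point of $B$ where $\bar a$ is differentiable. The expansion of the gradient in Alexandrov's theorem then gives $\nabla^2u(x_\beta)H(\beta)=\mathrm{Id}$. Hence $J(\beta)=w(x_\beta)/(\det\nabla^2u(x_\beta))^{1/2}$. The remaining claims follow from continuity, compactness and Hadamard's inequality $\det\nabla^2u\le\prod_j\partial_j^2u$.
\end{proof}

In each of the two proofs we take $r=c_1\ell_n$, where $c_1$ lies strictly between $c$ and the threshold in the theorem, and we fix a small $\eta>0$. For $y\in\cK$ let
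\[
T_y(x)=u(y)+\nabla u(y)'(x-y),\qquad A_y=\nabla^2u(y)+\eta\,\mathrm{Id}.
\]
The eigenvalues of $A_y$ are at least $\eta$. Let $\cY\subseteq\cK$ be a $(\sqrt r/\log n)$-net of $\cK$ with at most $n^{p+o(1)}$ points. For any fixed $K$ and all large $n$, the following two statements hold.
\begin{itemize}
\item[(i)] For $y\in\cK$ and $|x-y|\le K\sqrt r$, we have $0\le u(x)-T_y(x)\le\frac12(x-y)'A_y(x-y)$.
\item[(ii)] For each $\beta\in\bar B$ there is a $y\in\cY$, within $\sqrt r/\log n$ of a minimizer $z\in\cK$ for $\beta$, such that $|\bar a(\beta)+\beta'x-T_y(x)|\le Cr/\log n$ for $|x-y|\le K\sqrt r$.
\end{itemize}
Statement (i) holds because $y$ is a minimizer and $\nabla^2u$ is uniformly continuous near $\cK$. For (ii), note that $\bar a(\beta)+\beta'x=T_z(x)$ and $|T_z(x)-T_y(x)|\le C|z-y|(|z-y|+|x-y|)$. All $o(1)$ terms below are uniform in $y$.

\subsection{Proof of Theorem \ref{attain_thm}}

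Lemma \ref{contact_lemma} gives $c^*(P)<\infty$. For $y\in\cY$ let
\[
g_y(x)=\big(r-\tfrac12(x-y)'A_y(x-y)\big)_+,\qquad
Z_y=\frac{g_y(X)}{\sigma^2(X)}\big\{T_y(X)+r-W^H\big\},
\]
where $\sigma^2$ is always the conditional variance under $P$. Then $|Z_y|\le Cr$ whenever $|W^H|\le M$. Let $\mathcal E$ be the event that $\prod_{i=1}^n(1+\eta Z_{y,i})\ge1/\alpha$ for every $y\in\cY$. (Such products are the usual betting tests for a bounded mean; see Waudby-Smith and Ramdas, 2024.) On $\mathcal E$, let $\cC_n$ be the complement of
\[
\Omega_n=\{(a,\beta):\beta\in B,\ a>\bar a(\beta)+c\,\ell_n\}.
\]
Off $\mathcal E$, let $\cC_n=\R^{1+d}$. We also set $\cC_n=\R^{1+d}$ for the finitely many $n$ that are too small for the statements below, a set that does not depend on $Q$.

\emph{Coverage.} If $\Theta_0(Q)$ does not meet $\Omega_n$, it is always covered. Otherwise, by (ii) and $c>c_1$, there is a $y\in\cY$ with $E_Q(W^H|X)\ge T_y(X)+r$ on the support of $g_y$. Then $E_QZ_y\le0$. The product for this $y$ is nonnegative and has mean at most one, so $Q^n(\mathcal E)\le\alpha$.

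\emph{Accuracy.} It remains to show that $P^n(\mathcal E)\to1$. Let
\[
I_y=\int g_y^2w=(1+o(1))\,\kappa\,r^{2+d/2}\,w(y)(\det A_y)^{-1/2}.
\]
Since $\kappa J_*c_1^{2+d/2}>2p$, Lemma \ref{contact_lemma} allows us to choose $\eta<1/3$ and $\lambda>p$ such that $(1-3\eta)^2nI_y\ge2\lambda\log n$ for all $y$ and large $n$. By (i), $E_PZ_y\ge I_y$ and $E_PZ_y^2=(1+o(1))I_y$.

The variable $\xi_y=\eta^{-1}\log(1+\eta Z_y)$ is at least $Z_y-\eta Z_y^2$. It therefore has mean at least $(1-2\eta)I_y$. Its second moment is $(1+o(1))I_y$, and $|\xi_y|\le Cr$. Bernstein's inequality gives
\[
P^n\Big(\sum_i\xi_{y,i}\le\eta nI_y\Big)\le\exp\Big(-\frac{(1-3\eta)^2nI_y}{2+o(1)}\Big)\le n^{-\lambda+o(1)} .
\]
Since $\eta^2nI_y\ge\log(1/\alpha)$ for large $n$, a union bound over $\cY$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{ac_thm}}

Lemma \ref{contact_lemma} gives $c^{AC}(P)<\infty$. The condition $c_1>c^{AC}(P)$ is equivalent to
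\begin{equation}\label{margin_eq}
\big(\kappa_\square J_\square c_1^{2+d/2}\big)^{1/2}>\sqrt{2p}+\sqrt{2d\delta}.
\end{equation}
For $y\in\cY$ let $R_y$ be the box centered at $y$ with half-widths $\{6r/((d+4)A_{y,jj})\}^{1/2}$. The average of $\frac12(x-y)'A_y(x-y)$ over $R_y$ is $pr$, and
\[
(1-p)^2|R_y|=\kappa_\square\,r^{d/2}\Big(\prod_jA_{y,jj}\Big)^{-1/2}.
\]
These boxes lie in a fixed compact subset of $O$, and $t_n=o_P(\sqrt r)$. With probability tending to one, they all enter the supremum that defines $S_n$.

Let $n_y$ be the number of observations in $R_y$, and let $\varepsilon_i=W_i^H-u(X_i)$. Denote by $\bar D_y$, $\bar\varepsilon_y$ and $s_y^2$ the averages of $u(X_i)-T_y(X_i)$, $\varepsilon_i$ and $\varepsilon_i^2$ over these observations. The expected counts grow as a positive power of $n$, and $\varepsilon_i$ and $(u-T_y)/r$ are bounded on $R_y$. Bernstein's inequality and a union bound over the $n^{p+o(1)}$ boxes show that, with probability tending to one,
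\begin{align*}
n_y&=(1+o(1))\,nf(y)|R_y|,& \bar D_y&\le(p+o(1))\,r,\\
s_y&=\sigma(y)+o(1),& \sqrt{n_y}\,|\bar\varepsilon_y|&\le(1+o(1))\,\sigma(y)\sqrt{2p\log n}
\end{align*}
for all $y\in\cY$. We work on this event.

Call $\theta$ \emph{visible} if, for some $y\in\cY$ and some $\rho\ge r$,
\[
\rho\le a+\beta'x-T_y(x)\le2\rho\qquad\text{on }R_y .
\]
For such a $\theta$, the sample mean of $-m_11_{R_y}$ is at least $(n_y/n)(\rho-\bar D_y-|\bar\varepsilon_y|)$. Its sample standard deviation is at most $(n_y/n)^{1/2}(s_y+C\rho)$. Therefore
\[
\sqrt n\,S_n(\theta)\ge\sqrt{n_y}\,\frac{\rho-\bar D_y-|\bar\varepsilon_y|}{s_y+C\rho}.
\]
The right side increases with $\rho$. At $\rho=r$ it is at least
\[
\bigg[\Big\{\kappa_\square\,c_1^{2+d/2}\,w(y)\Big(\prod_jA_{y,jj}\Big)^{-1/2}\Big\}^{1/2}-\sqrt{2p}+o(1)\bigg]\sqrt{\log n}.
\]
By (\ref{margin_eq}), the term in square brackets exceeds $\sqrt{2d\delta}$ by a fixed margin if $\eta$ is small. On the other hand, $\sqrt n\,\hat q_{1-\alpha}=(1+o_P(1))\sqrt{2d\delta\log n}$. So, with probability tending to one, every visible $\theta$ is rejected. By (ii), every $\theta$ with $\beta\in B$ and $a>\bar a(\beta)+c\,\ell_n$ is visible for large $n$. This proves the bound on $\exu(\cC_n^{AC})$.

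For the last claim, let $\theta^\circ$ be the center of a ball of radius $\Delta>0$ in $\Theta_0(P)$. Any $\theta\notin\Theta_0(P)$ can be written as $\theta_b+t(\theta_b-\theta^\circ)$, where $\theta_b$ is a boundary point and $t\ge\operatorname{dist}(\theta,\Theta_0(P))/\operatorname{diam}\Theta_0(P)$. The slope of $\theta_b$ lies in $\bar B$, and by symmetry we may suppose that $\theta_b$ is on the upper boundary. Take $y$ and $z$ from (ii) for this slope, and let $\omega=(1,z')(\theta_b-\theta^\circ)$. Then $\omega=u(z)-(1,z')\theta^\circ\ge\Delta$. On $R_y$,
\[
a+\beta'x-T_y(x)=t\{\omega+O(\sqrt r)\}+O(r/\log n).
\]
Hence, for large $n$, $\theta$ is visible whenever $t\Delta\ge2r$. With probability tending to one, it follows that $\ex(\cC_n^{AC})\le2r\operatorname{diam}\Theta_0(P)/\Delta$. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Andrews, D. W. K. and X. Shi (2013). Inference based on conditional moment inequalities. \emph{Econometrica} 81, 609--666.

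Armstrong, T. B. (2014). Weighted KS statistics for inference on conditional moment inequalities. \emph{Journal of Econometrics} 181, 92--116.

Armstrong, T. B. (2015). Asymptotically exact inference in conditional moment inequality models. \emph{Journal of Econometrics} 186, 51--65.

Armstrong, T. B. (2018). On the choice of test statistic for conditional moment inequalities. \emph{Journal of Econometrics} 203, 241--255.

Armstrong, T. B. and H. P. Chan (2016). Multiscale adaptive inference on conditional moment inequalities. \emph{Journal of Econometrics} 194, 24--43. Numbering follows arXiv:1212.5729.

Carlier, G., P. Pegon and L. Tamanini (2023). Convergence rate of general entropic optimal transport costs. \emph{Calculus of Variations and Partial Differential Equations} 62, 116.

Chernozhukov, V., S. Lee and A. M. Rosen (2013). Intersection bounds: estimation and inference. \emph{Econometrica} 81, 667--737.

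Chetverikov, D. (2018). Adaptive tests of conditional moment inequalities. \emph{Econometric Theory} 34, 186--227.

Datta, A. (P.), S. Mukherjee and B. Sen (2024). Optimal confidence bands for shape-restricted regression in multidimensions. arXiv:2401.12753.

D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. \emph{Bernoulli} 9, 423--449.

D\"umbgen, L. and V. G. Spokoiny (2001). Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics} 29, 124--152.

Genovese, C. and L. Wasserman (2008). Adaptive confidence bands. \emph{Annals of Statistics} 36, 875--905.

Imbens, G. W. and C. F. Manski (2004). Confidence intervals for partially identified parameters. \emph{Econometrica} 72, 1845--1857.

Ingster, Y. I. and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Low, M. G. (1997). On nonparametric confidence intervals. \emph{Annals of Statistics} 25, 2547--2554.

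Malamut, H. and M. Sylvestre (2023). Convergence rates of the regularized optimal transport: disentangling suboptimality and entropy. arXiv:2306.06940.

McCann, R. J. (1997). A convexity principle for interacting gases. \emph{Advances in Mathematics} 128, 153--179.

Menzel, K. (2014). Consistent estimation with many moment inequalities. \emph{Journal of Econometrics} 182, 329--350.

Stein, E. M. (1956). Interpolation of linear operators. \emph{Transactions of the American Mathematical Society} 83, 482--492.

Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

Waudby-Smith, I. and A. Ramdas (2024). Estimating means of bounded random variables by betting. \emph{Journal of the Royal Statistical Society, Series B} 86, 1--27.
\par}

\end{document}
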